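# Exact Worst-Case Performance of Model Predictive Control for Linear Quadratic Problems with Terminal Costs in the Region of Decreasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) for unconstrained linear quadratic problems with $n$ states and a positive definite optimal cost. We assume that the terminal cost satisfies the usual decrease condition and is at most $1+\epsilon$ times the optimal cost. For every horizon, we show that the supremum of the relative closed-loop loss over all such problems equals

$$\epsilon\left(1-\frac{1+\epsilon}{T_n(1+2\epsilon)\,T_{n-1}(1+2\epsilon)}\right),$$

where $T_n$ is the Chebyshev polynomial of degree $n$. This value has order $\min\{\epsilon,n^2\epsilon^2\}$. It is approached by single-input systems with widely separated time scales. As a consequence, the Newton step bound of Li et al. (2022) holds with a constant that depends only on $n$ and the smallest eigenvalue of the Riccati solution, and the optimal dimension factor in it is $(2n-1)^2$. Without the decrease condition, two states suffice for instability at every $\epsilon>0$.

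## 1. Introduction

Model predictive control (MPC) replaces the tail of an infinite horizon problem by a terminal cost. The standard requirement is that this cost does not increase under the Bellman operator, which secures closed-loop stability (Mayne et al., 2000). For linear quadratic regulation (LQR), Li et al. (2022) call the set of such terminal costs the *region of decreasing*, and they give two main performance bounds on it. The first comes from monotonicity and is linear in the error of the terminal cost. The second views MPC as a step of Newton's method (Hewer, 1971; Bertsekas, 2022) and is quadratic in this error. Its constant involves the system matrices and the transients of the MPC closed loop, and it can be very large. In their examples, both bounds can exceed the actual loss by many orders of magnitude.

In this work, we determine how much of this gap can be removed when only the state dimension $n$ and the relative error $\epsilon$ of the terminal cost are known. The region of decreasing turns out to guarantee a quadratic bound in which the system matrices do not appear. However, the dimension does appear, and the quadratic regime ends when $\epsilon$ is of order $1/n^2$. Beyond that point, the linear bound has the correct order in the worst case.

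Several later works address related questions. Shi et al. (2023) prove a quadratic bound that needs no decrease condition, with a constant and a radius of validity that depend on norms of the problem data. Sun and Cantoni (2023) treat time-varying problems under a decrease condition. Their bound is of first order in a relative error and involves condition numbers. For a fixed plant, Rodríguez et al. (2026) show that the cost error of inexact policy iteration is exactly of second order, again with data-dependent constants. Couthures et al. (2026) compute exact worst cases for finite horizon LQR, for other criteria and with the dimension left free. To our knowledge, neither a data-independent quadratic bound nor the exact worst case in a given dimension has been obtained before.

Our analysis borrows from two other areas. The upper bound ends with a classical maximum principle argument for rational functions, of the kind behind the Bernstein and Chebyshev–Markov inequalities (Borwein and Erdélyi, 1995). Its form was suggested by the error bounds of model reduction (Enns, 1984; Glover, 1984; Green, 1988). Systems with widely separated poles, which make the Enns–Glover bound tight, also suggested our examples.

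The contributions are as follows:

1. For unconstrained LQR with a terminal cost in the region of decreasing, we bound the loss of MPC using only the relative eigenvalues of the terminal cost error.
2. We construct problems that approach this bound, which gives the exact worst case for every dimension, horizon and error level.
3. We sharpen both bounds of Li et al. (2022), show how far they can be improved, and show that the decrease condition cannot be dropped.

## 2. Performance Bound for the Linear Quadratic Problem

### 2.1 Preliminaries

Let $x_{k+1}=Ax_k+Bu_k$ with $x_k\in\mathbb R^n$, and let the stage cost be $x_k'Qx_k+u_k'Ru_k$. Throughout, $R>0$, $Q\ge0$, the pair $(A,B)$ is stabilizable, and $(A,\sqrt Q)$ is detectable. Inequalities between symmetric matrices refer to the semidefinite order, and $\|\cdot\|$ is the Euclidean norm or the norm that it induces. The Bellman operators are

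$$F(K)=A'\big(K-KB(B'KB+R)^{-1}B'K\big)A+Q,$$
$$F_L(K)=(A+BL)'K(A+BL)+Q+L'RL.$$

The optimal cost matrix $K^*$ solves $K^*=F(K^*)$, and $L^*$ denotes the optimal gain. We assume that $K^*>0$, which holds, for example, if $Q>0$. The cost matrix $K_L$ of a stabilizing gain $L$ is the solution of $K=F_L(K)$.

Given a terminal matrix $K\ge0$ and a horizon $\ell\ge1$, put $\overline K=F^{\ell-1}(K)$. The MPC policy is $u=\tilde Lx$, where

$$\tilde L=-(B'\overline KB+R)^{-1}B'\overline KA .$$

The region of decreasing is $\mathcal D=\{K\ge 0\mid F(K)\le K\}$. It contains $K_L$ for every stabilizing $L$, because $F(K_L)\le F_L(K_L)$. We use the following known facts (Bitmead and Gevers, 1991; Li et al., 2022, Section 2).

**Proposition 1.** *If $K\in\mathcal D$, then $K^*\le F(\overline K)\le\overline K\le K$, the gain $\tilde L$ is stabilizing, and $K_{\tilde L}\ge K^*$.*

### 2.2 Worst Case over the Region of Decreasing

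For $K\ge K^*$, define the relative error

$$\operatorname{err}(K)=\max_{x\ne0}\frac{x'(K-K^*)x}{x'K^*x}.$$

Thus $\operatorname{err}(K_{\tilde L})$ is the largest relative loss of MPC over all initial states. With $T_n(\cosh t)=\cosh nt$, let

$$\tau_n(\epsilon)=1-\frac{1+\epsilon}{T_n(1+2\epsilon)\,T_{n-1}(1+2\epsilon)}.\tag{1}$$

Our main result is the following.

**Proposition 2.** *Fix $n\ge1$, $\ell\ge1$ and $\epsilon>0$. Consider all problems of Section 2.1 with $n$ states and any number of inputs, and all $K\in\mathcal D$ with $\operatorname{err}(K)\le\epsilon$. Then*

$$\sup\ \operatorname{err}(K_{\tilde L})=\epsilon\,\tau_n(\epsilon).$$

*The supremum is unchanged if we require a single input, $Q>0$, and $K=K_L$ for some stabilizing $L$.*

The proof is completed in Section 3.2. It uses the following function of positive numbers $\theta_1,\dots,\theta_d$:

$$\varphi(\theta_1,\dots,\theta_d)=\frac{\sinh^2\Theta}{\sinh^2\Theta+\cosh^2\theta_d},\qquad \Theta=2\theta_1+\dots+2\theta_{d-1}+\theta_d.\tag{2}$$

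The denominator equals $\cosh(\Theta+\theta_d)\cosh(\Theta-\theta_d)$. Since $\cosh2\theta=1+2\sinh^2\theta$, it follows that

$$\tau_n(\sinh^2\theta)=\varphi(\theta,\dots,\theta)\qquad(n\text{ arguments}).$$

Moreover, with $\Sigma=2\sum_{j<d}\theta_j$, we have

$$\sinh\Theta/\cosh\theta_d=\sinh\Sigma+\cosh\Sigma\tanh\theta_d .$$

Hence $\varphi$ increases in each argument, and $\tau_n(\epsilon)$ increases in both $n$ and $\epsilon$.

**Remark 3.** With $\kappa=(2n-1)^2\epsilon$, we have

$$\frac{\kappa}{1+2\kappa}\le\tau_n(\epsilon)\le\min\{1,\kappa\}.\tag{3}$$

To see this, write $\epsilon=\sinh^2\theta$. The left inequality follows from $\sinh((2n-1)\theta)\ge(2n-1)\sinh\theta$ and $\cosh^2\theta\le1+\kappa$. The right one follows from $\tau_n(\epsilon)\le\tanh^2((2n-1)\theta)$ and $\tanh t\le t\le\sinh t$. The worst-case loss is therefore within a factor $3$ of $\min\{\epsilon,(2n-1)^2\epsilon^2\}$.

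### 2.3 Upper Bound via Rational Functions

Let $K\in\mathcal D$. In this subsection, we choose state coordinates in which $K^*=I$, and we put

$$E=\overline K-I,\qquad D=A+BL^*,\qquad H=B(R+B'B)^{-1/2}.$$

For a state $x$ and a control $u$, let $\hat u=(R+B'B)^{1/2}(u-L^*x)$. Then $Ax+Bu=Dx+H\hat u$, and completing the square gives

$$x'Qx+u'Ru+\|Ax+Bu\|^2=\|x\|^2+\|\hat u\|^2.\tag{4}$$

Consequently,

$$x'\big(F(\overline K)-I\big)x=\min_{\hat u}\big\{\|\hat u\|^2+(Dx+H\hat u)'E(Dx+H\hat u)\big\}.\tag{5}$$

The minimizer corresponds to $u=\tilde Lx$ and satisfies $\hat u=-H'E(Dx+H\hat u)$.

Let $x_0,x_1,\dots$ be a trajectory under MPC, and put $v_k=H'Ex_{k+1}$. Then $\hat u_k=-v_k$, and summing (4) along the trajectory yields

$$Dx_k=x_{k+1}+Hv_k,\qquad x_0'(K_{\tilde L}-I)x_0=\|v\|^2 .\tag{6}$$

Here and below, sequences carry the usual norm and inner product of square summable sequences.

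We need two lemmas. The first expresses the decrease condition and the Riccati equation as the nonnegativity of two quadratic forms.

**Lemma 4.** *The forms*

$$M(\xi,\xi_+)=\xi'E\xi-2\xi_+'ED\xi+\xi_+'E\xi_++\|H'E\xi_+\|^2,$$
$$N(z,z_+)=\|z\|^2-2z_+'Dz+\|z_+\|^2-\|H'z_+\|^2$$

*are nonnegative. Moreover, $M(\xi,\xi_+)=\|C_1\xi+C_2\xi_+\|^2$ for some matrices $C_1,C_2$ that vanish on $\ker E$.*

*Proof.* By (5) and $F(\overline K)\le\overline K$, there is a $\hat u$ such that $\xi'E\xi\ge\|\hat u\|^2+\bar x'E\bar x$, where $\bar x=D\xi+H\hat u$. Hence

$$M(\xi,\xi_+)\ge\|\hat u+H'E\xi_+\|^2+(\bar x-\xi_+)'E(\bar x-\xi_+)\ge0 .$$

So $M$ has a factorization of the stated form. If $E\xi=0$, then $M(\xi,0)=M(0,\xi)=0$, which gives $C_1\xi=C_2\xi=0$.

Next, let $P=I-HH'=(I+BR^{-1}B')^{-1}>0$. Then $D=PA$, and the Riccati equation reads $A'PA=I-Q$. Thus $\|P^{1/2}A\|\le1$, which implies $DD'\le P$. Therefore

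$$N(z,z_+)=\|z-D'z_+\|^2+z_+'(P-DD')z_+\ge0.\qquad\square$$

The second lemma concerns rational functions. Its proof is given in Appendix A.

**Lemma 5.** *Let $\theta_1,\dots,\theta_d$ and $\psi$ be positive, and put $e_j=\sinh^2\theta_j$ and $\lambda_*=\cosh^2\psi$. Let $a(\lambda)$ and $h(\lambda)$ each have the form $c_0+\sum_{j<d}c_j/(\lambda+e_j)$, with coefficients in a real Hilbert space, and let $\|h(\infty)\|=1$. Suppose that*

$$\|a(\lambda)\|^2+\lambda(1-\lambda)\|h(\lambda)\|^2\le(\lambda+e_d)(\lambda_*-\lambda)$$

*for $0<\lambda\le1$, and that the reverse inequality holds at $\lambda=\lambda_*$. Then $\psi\le\Theta$, with $\Theta$ as in (2).*

We can now state the upper bound, in a form that does not depend on the coordinates.

**Proposition 6.** *Let $K\in\mathcal D$ and $\overline K\ne K^*$. Let $e_1>\dots>e_d$ be the distinct positive eigenvalues of $(K^*)^{-1}(\overline K-K^*)$, and write $e_j=\sinh^2\theta_j$ with $\theta_j>0$. Then*

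$$K_{\tilde L}-K^*\le\varphi(\theta_1,\dots,\theta_d)\,(\overline K-K^*)\le\tau_d(e_1)\,(\overline K-K^*).\tag{7}$$

*Proof.* The second inequality follows from the monotonicity of $\varphi$. For the first, fix $x_0$ and put $y_k=C_1x_k+C_2x_{k+1}$. By (6),

$$\|y_k\|^2=M(x_k,x_{k+1})=x_k'Ex_k-x_{k+1}'Ex_{k+1}-\|v_k\|^2 .$$

Summing over $k$ gives $x_0'Ex_0=\|v\|^2+\|y\|^2$. It therefore suffices to show that

$$\|v\|\cosh\theta_d\le\|y\|\sinh\Theta ,\tag{8}$$

and we may assume that $v\ne0$.

We first derive a family of inequalities indexed by $\lambda>0$. Define

$$\xi_k=(E+\lambda I)^{-1}x_k,\qquad z_k=E\xi_k,\qquad V_k=\lambda x_k'z_k,$$
$$g_k=H'z_{k+1},\qquad \eta_k=C_1\xi_k+C_2\xi_{k+1}.$$

Then $x_k=\lambda\xi_k+z_k$ and $V_k=\lambda^2\xi_k'E\xi_k+\lambda\|z_k\|^2$. Expanding the two forms and using (6), we obtain

$$\begin{aligned}\lambda^2M(\xi_k,\xi_{k+1})+\lambda N(z_k,z_{k+1})&=V_k+V_{k+1}-2\lambda z_{k+1}'Dx_k-\lambda(1-\lambda)\|g_k\|^2\\&=V_k-V_{k+1}-2\lambda g_k'v_k-\lambda(1-\lambda)\|g_k\|^2 .\end{aligned}$$

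We drop the nonnegative term $N$, sum over $k$, and divide by $\lambda$. All sequences decay geometrically, so

$$\lambda\|\eta\|^2+(1-\lambda)\|g\|^2+2\langle g,v\rangle\le x_0'E(E+\lambda I)^{-1}x_0\le\frac{\|v\|^2+\|y\|^2}{\lambda+e_d}.\tag{9}$$

The last step holds because $e_d$ is the smallest positive eigenvalue of $E$.

We next examine the dependence on $\lambda$. Decompose each $x_k$ along the eigenspaces of $E$. Since $E$, $C_1$ and $C_2$ vanish on $\ker E$, there are sequences $g^{(j)}$ and $\eta^{(j)}$, independent of $\lambda$, such that

$$g=\sum_{j=1}^d\frac{g^{(j)}}{\lambda+e_j},\qquad \eta=\sum_{j=1}^d\frac{\eta^{(j)}}{\lambda+e_j},\qquad \sum_jg^{(j)}=v,\qquad\sum_j\eta^{(j)}=y .$$

Define

$$a(\lambda)=(\lambda+e_d)\big((1-\lambda)g+v\big)=\sum_{j=1}^d(1+e_j)\frac{\lambda+e_d}{\lambda+e_j}\,g^{(j)},\qquad h(\lambda)=(\lambda+e_d)\,\eta .$$

Both functions have the form required in Lemma 5, and $h(\infty)=y$. Multiply (9) by $(1-\lambda)(\lambda+e_d)^2$ and add $(\lambda+e_d)^2\|v\|^2$ to both sides. For $0<\lambda\le1$, this gives

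$$\|a\|^2+\lambda(1-\lambda)\|h\|^2\le(\lambda+e_d)\big((1+e_d)\|v\|^2+(1-\lambda)\|y\|^2\big).\tag{10}$$

For $\lambda\ge1$, it gives the reverse inequality.

Suppose that $y=0$. Then $h(\lambda)=O(1/\lambda)$, so the left side of (10) stays bounded as $\lambda\to\infty$, while the right side tends to $+\infty$. This contradicts the reverse inequality. Hence $y\neq0$, and we may scale $x_0$ so that $\|y\|=1$.

Define $\psi>0$ by $\sinh\psi=\|v\|\cosh\theta_d$. The right side of (10) is then $(\lambda+e_d)(\cosh^2\psi-\lambda)$. Lemma 5 gives $\psi\le\Theta$, which is (8). $\square$

**Remark 7.** The number of inputs plays no role in (7). Also, $d\le\operatorname{rank}(K-K^*)$, since $K^*\le\overline K\le K$. A terminal cost error of low rank is therefore as harmless as one in a problem of low dimension.

## 3. Lower Bound via Separation of Time Scales

### 3.1 A Family of Problems

Let $\mathbf 1\in\mathbb R^n$ be the vector of ones, and let $\sigma_i=(-1)^{i-1}$. Let $\Gamma$ be the lower triangular matrix with $1/2$ on the diagonal and $1$ below it. Then

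$$\Gamma+\Gamma'=\mathbf 1\mathbf 1',\qquad\Gamma^{-1}\mathbf 1=2\sigma .$$

For small $\delta>0$, put $\Delta=\operatorname{diag}(\delta,\delta^2,\dots,\delta^n)$ and consider the single-input problem

$$A=I+\Delta(\Gamma'-\delta I)\Delta,\qquad B=\Delta\mathbf 1,\qquad R=1,\qquad Q=I-A'A+\frac{A'BB'A}{1+B'B}.\tag{11}$$

In this section, matrices depend on $\delta$, and limits are taken as $\delta\to0$ with $n$ and $\ell$ fixed.

We say that a symmetric matrix $K$ has the *scaled limit* $\hat K$ if $\Delta^{-1}K\Delta\to\hat K$. The $(i,j)$ entry of $\Delta^{-1}K\Delta$ is $\delta^{j-i}K_{ij}$. By symmetry of $K$, a scaled limit is therefore lower triangular, and $K$ itself converges to the diagonal part of $\hat K$.

If a gain satisfies $L\Delta^{-1}\to-(\mathbf 1+l)'$ for some $l\in\mathbb R^n$, we call the numbers

$$p_0=1,\qquad p_i=p_{i-1}+2\sigma_il_i,\quad i=1,\dots,n,$$

its *profile*. Every real sequence with $p_0=1$ is the profile of some gain. For a gain with a profile,

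$$A+BL=I-\Delta W_\delta\Delta,\qquad W_\delta\to W=\Gamma+\mathbf 1l' .\tag{12}$$

Since $\Gamma$ is triangular and $\Gamma^{-1}\mathbf 1=2\sigma$, the matrix determinant lemma shows that the $i$-th leading principal minor of $W$ is $2^{-i}p_i$.

The next two lemmas are proved in Appendix B.

**Lemma 8.** *For small $\delta$, problem (11) is stabilizable, $Q>0$, and $K^*=I$. If $K\ge0$ has the scaled limit $\hat K$, then so does $\overline K$, and $\tilde L\Delta^{-1}\to-(\hat K\mathbf 1)'$.*

**Lemma 9.** *Let $L$ have a profile with all $p_i>0$. Then $L$ is stabilizing for small $\delta$, its cost matrix $K_L$ has a scaled limit, and*

$$K_L\to I+\operatorname{diag}\left(\frac{(p_i-p_{i-1})^2}{4p_ip_{i-1}}\right)_{i=1}^n .$$

*The MPC gain with terminal matrix $K_L$ has the profile $q_i=\frac12(p_i+1/p_i)$.*

On these problems, MPC thus applies one step of Heron's square root iteration to each entry of the profile. This parallels the Newton iteration for spectral factorization of Wilson (1969).

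### 3.2 Tightness of the Upper Bound

**Proposition 10.** *Fix $\ell\ge1$ and $\theta_1,\dots,\theta_n>0$. For problem (11), let $L$ have the profile $p_i=\exp(2\theta_1+\dots+2\theta_i)$, and let $K=K_L$. Then $K\in\mathcal D$ for small $\delta$, and*

$$K-K^*\to\operatorname{diag}(\sinh^2\theta_i),\qquad K_{\tilde L}-K^*\to\operatorname{diag}\big(\varphi(\theta_1,\dots,\theta_i)\sinh^2\theta_i\big).$$

*Proof.* The first limit follows from Lemma 9, since $p_i/p_{i-1}=\exp(2\theta_i)$. By the same lemma, $\tilde L$ has the profile $q_i=\cosh(2\theta_1+\dots+2\theta_i)$. This profile is positive, so the lemma also applies to $\tilde L$.

Put $\Theta_i=2\theta_1+\dots+2\theta_{i-1}+\theta_i$. Then $q_i=\cosh(\Theta_i+\theta_i)$ and $q_{i-1}=\cosh(\Theta_i-\theta_i)$. Hence

$$\frac{(q_i-q_{i-1})^2}{4q_iq_{i-1}}=\frac{\sinh^2\Theta_i\,\sinh^2\theta_i}{\sinh^2\Theta_i+\cosh^2\theta_i}.\qquad\square$$

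Taking $\theta_1>\dots>\theta_n$ shows that the first factor in (7) is approached for every limiting spectrum of $n$ distinct positive numbers. We can also conclude the proof of the main result.

*Proof of Prop. 2.* If $\overline K=K^*$, the loss is zero. Otherwise, Prop. 6 applies with $d\le n$ and $e_1\le\epsilon$, and it gives $\operatorname{err}(K_{\tilde L})\le\epsilon\tau_n(\epsilon)$.

Conversely, let $0<\epsilon_0<\epsilon$, and apply Prop. 10 with $\sinh^2\theta_i=\epsilon_0$ for all $i$. Then $\operatorname{err}(K)\le\epsilon$ for small $\delta$, and $\operatorname{err}(K_{\tilde L})\to\epsilon_0\tau_n(\epsilon_0)$. Letting $\epsilon_0\uparrow\epsilon$ completes the proof. $\square$

**Remark 11.** In these examples, $K$ converges to a multiple of $K^*$. The loss is caused by off-diagonal entries of $K$ that vanish in the limit but couple slow states to fast ones. The horizon does not help because $\delta$ is chosen after $\ell$, so even the fastest mode barely moves within the horizon. With $\ell=1$, Prop. 2 also gives the exact worst case for one step of policy iteration.

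## 4. Consequences for the Bounds via Monotonicity and Newton Step

We return to general coordinates. Following Li et al. (2022), let

$$\alpha=\min\{\|A+BL^*\|^2,1\},\qquad\beta_\ell=\min\{\|(A+BL^*)^{\ell-1}\|^2,1\}.$$

For $K\in\mathcal D$, their Prop. 4 gives

$$\|\overline K-K^*\|\le\beta_\ell\|K-K^*\|,\qquad\|F(\overline K)-K^*\|\le\alpha\beta_\ell\|K-K^*\| .\tag{13}$$

Their Props. 7 and 10 bound $\|K_{\tilde L}-K^*\|$ by $\alpha\beta_\ell\|K-K^*\|$ and by $\gamma\beta_\ell^2\|K-K^*\|^2$, respectively. The constant $\gamma$ contains the factor $\sum_i\|(A+B\tilde L)^i\|^2$.

**Proposition 12.** *Let $K\in\mathcal D$ and $\epsilon_\ell=\beta_\ell\|(K^*)^{-1}\|\,\|K-K^*\|$. Then*

$$\|K_{\tilde L}-K^*\|\le\left(1-\frac1{T_n(1+2\epsilon_\ell)\,T_{n-1}(1+2\epsilon_\ell)}\right)\alpha\beta_\ell\|K-K^*\|,\tag{14}$$

$$\|K_{\tilde L}-K^*\|\le(2n-1)^2\,\|(K^*)^{-1}\|\,\beta_\ell^2\|K-K^*\|^2.\tag{15}$$

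*For every $n$ and $\ell$, the number $(2n-1)^2$ in (15) cannot be reduced. For every $n\ge2$ and $\ell$, the factor in parentheses in (14) cannot be replaced by a constant less than one.*

*Proof.* By (13), $\operatorname{err}(\overline K)\le\epsilon_\ell$. Prop. 6 then gives $K_{\tilde L}-K^*\le\tau(\overline K-K^*)$ with $\tau=\tau_n(\epsilon_\ell)$. Together with (3) and (13), this proves (15).

For (14), we use the coordinates of Section 2.3. By (5), (6), and Prop. 6 applied at $x_1$,

$$x_0'(F(\overline K)-I)x_0=\|v_0\|^2+x_1'Ex_1,\qquad x_0'(K_{\tilde L}-I)x_0\le\|v_0\|^2+\tau\,x_1'Ex_1 .$$

Since $HH'\le I$ and $E\le\epsilon_\ell I$, we have $\|v_0\|^2\le\epsilon_\ell\,x_1'Ex_1$. Therefore

$$K_{\tilde L}-K^*\le\frac{\epsilon_\ell+\tau}{1+\epsilon_\ell}\big(F(\overline K)-K^*\big).$$

This inequality holds in any coordinates, and (14) follows from (1) and (13).

For the last two claims, apply Prop. 10 with $\sinh^2\theta_i=\epsilon$ for all $i$. There $K^*=I$, $\|K-K^*\|\to\epsilon$ and $\|K_{\tilde L}-K^*\|\to\epsilon\tau_n(\epsilon)$, while $\alpha,\beta_\ell\le1$. By (3), $\tau_n(\epsilon)/\epsilon\to(2n-1)^2$ as $\epsilon\to0$. By (1), $\tau_n(\epsilon)\to1$ as $\epsilon\to\infty$ when $n\ge2$. $\square$

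**Remark 13.** For every fixed $\epsilon>0$, we also have $\tau_n(\epsilon)\to1$ as $n\to\infty$. Hence no bound that depends on $\epsilon$ and $\ell$ alone improves on $\operatorname{err}(K_{\tilde L})\le\epsilon$.

The same limitation applies to constrained problems. Add to (11) any compact convex state and control constraints that contain the origin in their interiors. Take as terminal set a sufficiently small sublevel set of $x'K_Lx$. It is admissible and invariant under $L$, so the constrained decrease condition holds. Near the origin all constraints are inactive, and the costs agree with those in Prop. 10. Thus the first inequality in Prop. 13 of Li et al. (2022), which bounds the loss by the excess of the MPC value function over the optimal cost, cannot be improved by a constant factor.

Finally, we show that the region of decreasing is essential for a bound that is independent of the data.

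**Proposition 14.** *For every $\ell\ge1$ and $\epsilon>0$, there are a problem with two states, one input and $Q>0$, and a matrix $K\notin\mathcal D$ with $K^*\le K\le(1+\epsilon)K^*$, such that the MPC closed loop is unstable.*

*Proof.* Take (11) with $n=2$ and $K=I+\delta\mathbf 1\mathbf 1'$, so that $I\le K\le(1+2\delta)I$. The scaled limit of $K$ has rows $(1,0)$ and $(1,1)$. By Lemma 8, $\tilde L$ has $l=(0,1)'$, and hence $p_2=-1$. By (12), $\det(I-A-B\tilde L)<0$ for small $\delta$. Thus $A+B\tilde L$ has a real eigenvalue greater than one. Prop. 1 then shows that $K\notin\mathcal D$. $\square$

## 5. Numerical Illustrations

The numbers in this section are evaluations of the formulas above.

**Example 15 (Two states).** For $n=2$, problem (11) has

$$A=\begin{bmatrix}1+\delta^2(\tfrac12-\delta)&\delta^3\\0&1+\delta^4(\tfrac12-\delta)\end{bmatrix},\qquad B=\begin{bmatrix}\delta\\\delta^2\end{bmatrix}.$$

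The gain $L=[-\tfrac32\delta\ \ \ 0]$ has the profile $(1,2,4)$. Its cost matrix converges to $\frac98K^*$, so $\epsilon=1/8$ in the limit. The MPC gain has the profile $(1,\frac54,\frac{17}8)$, and

$$K_{\tilde L}-K^*\to\operatorname{diag}\big(\tfrac1{80},\tfrac{49}{680}\big).$$

The first entry is the scalar worst case $\epsilon^2/(1+2\epsilon)$. The second entry, almost six times larger, is the worst case for two states:

$$\epsilon\tau_2(\epsilon)=\frac{\epsilon^2(3+4\epsilon)^2}{(1+2\epsilon)(1+8\epsilon+8\epsilon^2)} .$$

**Example 16 (Effect of the dimension).** Table 1 lists $\tau_n(\epsilon)$, the fraction of the terminal cost error that can remain as closed-loop loss. For a terminal cost error of $1\%$, MPC removes at least $99\%$ of the error in every scalar problem. With ten states, it may remove less than $9\%$.

*Table 1. Values of $\tau_n(\epsilon)$.*

| $\epsilon$ | $n=1$ | $n=2$ | $n=4$ | $n=10$ | $n=20$ |
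|---|---|---|---|---|---|
| $0.001$ | $0.0010$ | $0.0089$ | $0.047$ | $0.289$ | $0.711$ |
| $0.01$ | $0.0098$ | $0.084$ | $0.362$ | $0.913$ | $0.998$ |
| $0.1$ | $0.083$ | $0.512$ | $0.945$ | $>0.999$ | $>0.999$ |

## 6. Conclusion

We determined the worst-case loss of MPC for unconstrained LQR problems with terminal costs in the region of decreasing, as a function of the dimension and the relative terminal cost error. The loss is quadratic in this error up to a threshold of order $1/n^2$, and linear beyond it. The extremal examples are stiff, and their factor $\beta_\ell$ tends to one. When $\beta_\ell<1$ is prescribed, (14) and (15) remain valid, but we have not determined the exact worst case. For constrained problems, we proved only the lower bound in Remark 13.

## Appendix A. Proof of Lemma 5

Let $y=h(\infty)$, and put $h_1(\lambda)=\langle h(\lambda),y\rangle$. The hypothesis at $\lambda_*>1$ gives

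$$\|a(\lambda_*)\|\ge\sqrt{\lambda_*(\lambda_*-1)}\,|h_1(\lambda_*)| .$$

Hence there is a vector $b$ with $\|b\|\le1$ such that $a_1(\lambda)=\langle a(\lambda),b\rangle$ satisfies

$$a_1(\lambda_*)+\sqrt{\lambda_*(\lambda_*-1)}\,h_1(\lambda_*)=0 .\tag{A.1}$$

The functions $a_1$ and $h_1$ are real rational functions, and $h_1(\infty)=1$.

For a complex variable $w$, put

$$\lambda(w)=\frac{(1+w)^2}{4w},\qquad s(w)=\frac{1-w^2}{4w},\qquad\chi(w)=a_1(\lambda(w))+s(w)\,h_1(\lambda(w)).$$

Then $s^2=\lambda(\lambda-1)$. With $w_j=\exp(-2\theta_j)$ and $w_*=\exp(-2\psi)$, direct expansion gives

$$\lambda+e_j=\frac{(w+w_j)(1+w_jw)}{4ww_j},\qquad\lambda_*-\lambda=\frac{(w-w_*)(1-w_*w)}{4ww_*}.\tag{A.2}$$

In the closed unit disc, $\chi$ therefore has the following properties:

- It has a simple pole at $0$, with $w\chi(w)\to1/4$ as $w\to0$.
- Its other poles are among $-w_1,\dots,-w_{d-1}$, and they are simple.
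- It vanishes at $w_*$, by (A.1) and because $s(w_*)>0$.

On the unit circle, $\lambda\in[0,1]$ and $s$ is purely imaginary. The hypothesis, extended to $\lambda=0$ by continuity, together with (A.2), gives

$$|\chi|^2=a_1^2+\lambda(1-\lambda)h_1^2\le(\lambda+e_d)(\lambda_*-\lambda)=\frac{|1+w_dw|^2\,|w-w_*|^2}{16\,w_dw_*}.$$

It follows that

$$\Psi(w)=\frac{4\sqrt{w_dw_*}\;w\,\chi(w)}{(1+w_dw)(w-w_*)}\prod_{j<d}\frac{w+w_j}{1+w_jw}$$

is analytic on the closed unit disc and satisfies $|\Psi|\le1$ on the circle. By the maximum principle,

$$1\ge|\Psi(0)|=\sqrt{w_d/w_*}\,\prod_{j<d}w_j=\exp(\psi-\Theta).\qquad\square$$

## Appendix B. Proofs of Lemmas 8 and 9

Let $L$ be a gain with a profile, let $K$ be symmetric, and put $Z=\Delta^{-1}K\Delta$. From (12), we obtain

$$\Delta^{-1}\big(K-F_L(K)\big)\Delta^{-1}=ZW_\delta+W_\delta'Z'-W_\delta'\Delta^2ZW_\delta-\Delta^{-1}(Q+L'L)\Delta^{-1}.\tag{B.1}$$

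*Proof of Lemma 8.* Put $\hat A=\Gamma'-\delta I$. Since $\Delta^2=O(\delta^2)$, we have

$$A'A=I+\Delta\big(\hat A+\hat A'+O(\delta^2)\big)\Delta,\qquad A'B=\Delta\big(\mathbf 1+O(\delta^2)\big),\qquad B'B=O(\delta^2).$$

As $\hat A+\hat A'=\mathbf 1\mathbf 1'-2\delta I$, this gives

$$Q=\Delta\big(2\delta I+O(\delta^2)\big)\Delta ,\tag{B.2}$$

which is positive definite for small $\delta$. By the definition of $Q$, we have $F(I)=I$. Thus $I=F_L(I)$ for the minimizing gain $L$, and this gain is stabilizing by Lyapunov's theorem. Hence the problem is stabilizable and $K^*=I$.

Now let $K\ge0$ have the scaled limit $\hat K$, and let $L=-(1+B'KB)^{-1}B'KA$. Then

$$L\Delta^{-1}=-\frac{\mathbf 1'Z'(I+\Delta^2\hat A)}{1+B'KB}\to-(\hat K\mathbf 1)' .$$

In particular, $L$ has a profile, and the right side of (B.1) is bounded. Since $F(K)=F_L(K)$, multiplying (B.1) on the right by $\Delta^2$ shows that $F(K)$ also has the scaled limit $\hat K$. Repeating this argument $\ell-1$ times proves the claims about $\overline K$ and $\tilde L$. $\square$

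*Proof of Lemma 9.* A symmetric matrix $K$ is determined by the entries of $Z$ on and below the diagonal. The remaining entries are $Z_{ij}=\delta^{2(j-i)}Z_{ji}$ for $j>i$. By (B.1), the equation $K=F_L(K)$ is a square linear system in these $n(n+1)/2$ unknowns. By (12) and (B.2), its coefficients and right side converge to those of

$$ZW+W'Z'=(\mathbf 1+l)(\mathbf 1+l)',\qquad Z\text{ lower triangular}.\tag{B.3}$$

We first show that (B.3) is nonsingular. The leading principal minors of $W$ are nonzero, so $W=\Lambda U$ with $\Lambda$ lower triangular, $U$ upper triangular, and both invertible. If $ZW+W'Z'=0$, then $(U')^{-1}Z\Lambda$ is both skew-symmetric and lower triangular. It must vanish, and so $Z=0$. Consequently, for small $\delta$, the equation $K=F_L(K)$ has a unique symmetric solution, and its scaled limit is the solution of (B.3).

We next solve (B.3). Substituting $Z=I+\hat E$ and using $W+W'=\mathbf 1\mathbf 1'+\mathbf 1l'+l\mathbf 1'$ turns it into

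$$\hat EW+W'\hat E'=ll'.\tag{B.4}$$

Put

$$q_i=\tfrac12(p_i+1/p_i),\quad r_i=\tfrac12(p_i-1/p_i),\quad f_i=\tfrac12\sigma_i(q_i-q_{i-1}),\quad c_i=\tfrac12\sigma_i(r_i-r_{i-1}).$$

Then $l=f+c$, $q_0=1$, $r_0=0$, and $q_i^2-r_i^2=1$. Let $\Xi$ be the lower triangular matrix with $\Xi+\Xi'=cc'-ff'$, and let $\hat E=\Xi\Gamma^{-1}$. Since $\Gamma^{-1}\mathbf 1=2\sigma$,

$$\begin{aligned}(\hat E\mathbf 1)_i&=2\sum_{j<i}(c_ic_j-f_if_j)\sigma_j+(c_i^2-f_i^2)\sigma_i\\&=c_i\,\frac{r_i+r_{i-1}}2-f_i\Big(\frac{q_i+q_{i-1}}2-1\Big)\\&=\frac{\sigma_i}4\big(r_i^2-r_{i-1}^2-q_i^2+q_{i-1}^2\big)+f_i=f_i .\end{aligned}$$

Thus $\hat EW=\Xi+fl'$, and

$$\hat EW+W'\hat E'=cc'-ff'+fl'+lf'=ll'.$$

So $\hat E$ solves (B.4). Its diagonal entries are

$$\hat E_{ii}=2\Xi_{ii}=(c_i+f_i)(c_i-f_i)=\frac{(p_i-p_{i-1})^2}{4p_ip_{i-1}} .$$

The solution $K$ of $K=F_L(K)$ therefore converges to the matrix stated in the lemma, which is positive definite. Since $Q>0$, Lyapunov's theorem shows that $L$ is stabilizing for small $\delta$, and $K=K_L$. Finally, $(I+\hat E)\mathbf 1=\mathbf 1+f$. By Lemma 8, the MPC gain satisfies $\tilde L\Delta^{-1}\to-(\mathbf 1+f)'$, so its profile is $q_0,\dots,q_n$. $\square$
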